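# The Cost of Verifying Private ML without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A trainer who claims differential privacy (DP) can be asked to prove it. For convex losses, a recent protocol does this while checking only $n$ gradients on a dataset of size $n$. The non-convex case was left open. We study it for the standard non-convex task: finding an $\alpha$-stationary point of a smooth, Lipschitz empirical risk in $d$ dimensions. For $\mathrm{polylog}(1/\alpha)\le d\le\alpha^{-2}$, we prove that certifying DP takes $\tilde\Theta(\sqrt d/\alpha^2)$ gradient checks. At the best known privacy-utility trade-off this equals $\tilde\Theta(n^{4/3}/d^{1/6})$, polynomially more than one pass over the data. It is still polynomially less than the fastest known training when $d\ll\alpha^{-2}$. In all higher dimensions certification needs $\tilde\Omega(\alpha^{-3})$ checks, which is as many gradients as it takes to train a non-private model from scratch. The lower bound holds for every training algorithm, any amount of interaction, and an unbounded honest prover.

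## 1 Introduction

Differential privacy (Dwork et al., 2006) protects data providers only if the trainer runs the promised algorithm. Certified DP (Bell et al., 2024; Shamsabadi et al., 2024) replaces this trust with an interactive proof. Its main cost is the number of per-example gradients that must be checked under cryptography.

Bell et al. (2026) showed that, for convex losses, $n$ gradient checks certify a model with near-optimal utility. Their verifier never looks at the training trajectory. A regularized convex objective has one minimizer, so a small gradient leaves the trainer almost no choice of model. They asked whether verification can be faster than training in other settings, noting that their approach does not cover common deep learning models.

Without convexity there can be many good models, and a trainer who chooses among them can encode private data in the choice. We determine what it costs to rule this out. The target is a model whose empirical gradient has norm at most $\alpha$. Our main result is a lower bound.

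**Theorem 1.1 (Cost of Non-Convex DP Certification (Informal)).** *For $d\ge\mathrm{polylog}(1/\alpha)$, every certified DP protocol that finds $\alpha$-stationary points of smooth Lipschitz losses checks $\tilde\Omega(\min\{\sqrt d,1/\alpha\}/\alpha^2)$ gradients.*

The proof constructs losses on which training must follow about $d$ hidden paths, each of length about $1/\alpha$. At any point of any path, an $\alpha/\sqrt d$ fraction of the data may open a second branch. A cheating trainer presents one branch or the other according to a secret. Both presentations look honest unless the verifier samples that small group at that point.

We then give a matching protocol.

**Theorem 1.2 (Optimal Non-Convex DP Certification (Informal)).** *There is a certified DP protocol with the best known rate, $\alpha=\tilde O((\sqrt d/\epsilon n)^{2/3})$, that checks $\tilde O(\sqrt d/\alpha^2)$ gradients.*

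For constant $\epsilon$ and $\mathrm{polylog}(n)\le d\le n^{4/5}$, the optimal cost at this rate is therefore $\tilde\Theta(n^{4/3}/d^{1/6})$. The lower bound stays polynomially above $n$ for all $d\le n^{1-\Omega(1)}$ beyond this range.

Our contributions are:

1. A lower bound for all certified DP protocols, showing that $n$-gradient certificates do not extend to non-convex losses.
2. A protocol matching it up to logarithms for $d\le\alpha^{-2}$.
3. A way to certify any sequence of Gaussian mean queries by sampling. For DP-SGD with noise multiplier $z$, it checks about a $1/z$ fraction of the gradients.

### 1.1 Related Works

**Certifying DP.** Shamsabadi et al. (2024) verify every gradient of DP-SGD (Abadi et al., 2016) in zero knowledge. Bell et al. (2024) introduced the definition we follow, and Bell et al. (2026) is the closest work to ours. Ge et al. (2026) recompute randomly chosen steps in a trusted enclave. Their protocol tolerates a few dishonest steps by design, so it does not retain the worst-case DP guarantee. Spot-checking partial sums, which our protocol uses, goes back to Ergün et al. (2004). We know of no earlier lower bound on the cost of certifying non-convex DP training.

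**DP Non-Convex Optimization.** The rate $(\sqrt d/\epsilon n)^{2/3}$ is due to Arora et al. (2023) and Tran and Cutkosky (2022). Without privacy, SPIDER (Fang et al., 2018) uses $O(\min\{\alpha^{-3},n+\sqrt n\alpha^{-2}\})$ gradients, and $\alpha^{-3}$ is optimal for stochastic gradients in high dimension (Arjevani et al., 2023). Our training algorithm is a full-batch form of the tree-based private SPIDER of Arora et al.; only its certification is new.

**Hidden Paths and Canonical Proofs.** Hidden paths are a classical source of lower bounds for stationary points (Vavasis, 1993; Carmon et al., 2020; Bubeck and Mikulincer, 2020). Resampling the tail of a path is Aaronson's (2006) method for local search. Preventing a prover from choosing among solutions is the subject of pseudo-deterministic proofs (Goldwasser et al., 2018). Our folding lemma is in the spirit of Gromov's (2022) tori of bounded curvature and of random Fourier features (Rahimi and Recht, 2007).

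## 2 Preliminaries

A datapoint is identified with its loss $f_i:\mathbb R^d\to\mathbb R$, together with a sensitive bit that the loss ignores. A dataset $D$ has $n$ datapoints and empirical risk $F_D=\frac1n\sum_if_i$. Two datasets are *adjacent* if they differ in one datapoint.

We call $D$ *admissible* if every $f_i$ is $1$-Lipschitz with $1$-Lipschitz gradient, and $F_D(0)-\inf F_D\le1$.

We work with the ideal protocol that commitments and zero-knowledge proofs are used to implement. The Prover knows $D$. The Verifier is randomized and may exchange arbitrary messages with the Prover. Its only other access to $D$ is through *gradient checks* $(i,w)\mapsto\nabla f_i(w)$. It outputs a model or aborts, and only this output is published.

**Definition 2.1 (Certified DP, after Bell et al., 2024).** A protocol is *certified $(\epsilon,\delta)$-DP with constant $C$* if the Verifier never aborts with the honest Prover, and the following holds. For every Prover, all adjacent admissible $D,D'$, and every event $E$,
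$$\Pr[\mathrm{out}(D)\in E]\le e^\epsilon\Pr[\mathrm{out}(D')\in E]+\delta+C\gamma ,$$
where $\gamma$ is the larger of the two abort probabilities.

**Definition 2.2 (Accuracy and cost).** A protocol is *$\alpha$-accurate* if, on every admissible $D$, the honest output satisfies $\|\nabla F_D(w)\|\le\alpha$ with probability at least $1/2$. Its *cost* is the largest expected number of gradient checks in such an execution.

## 3 Hidden Forks in Non-Convex Training

**Theorem 3.1.** *There is an absolute constant $c'$ with the following property. Fix $\epsilon,C\ge0$. Let $\alpha$ be sufficiently small, $\delta\le1/100$, $d\ge\log^{c'}(1/\alpha)$ and $n\ge\min\{\sqrt d,1/\alpha\}/\alpha$. Then every $\alpha$-accurate certified $(\epsilon,\delta)$-DP protocol with constant $C$ has cost at least*
$$\frac{\min\{\sqrt d,1/\alpha\}}{\alpha^2\log^{c'}(1/\alpha)}.$$

We first describe the hard datasets. Let $k$ be a power of $4$ and $M\ge1$ an integer. Put
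$$L=100\ln(1/\alpha),\qquad\beta=\frac1{M\sqrt k},\qquad T=\lceil1/\beta\rceil,\qquad m=\lceil L^2\rceil .$$
Assume $2\alpha\le\beta\le\sqrt\alpha$ and $n\ge kM$.

There are $k$ *threads*, each with $T$ *gates*. Fix $kM$ disjoint groups of $n_0=\lfloor n/(kM)\rfloor$ datapoints and assign $M$ groups to each thread. A *key* gives gate $\sigma$ of thread $j$ a *password* $a_{j\sigma}\in\mathbb R^m$, which is a unit vector or zero, and one of that thread's groups, $I_{j\sigma}$.

The construction specifies, independently of the key, when a model *exposes* a vector at a gate and when it *reads* a gate. A model reads at most one gate per thread.

**Proposition 3.2.** *There is an absolute constant $c$ such that, for small $\alpha$, every key $\mathbf a$ defines a dataset $D(\mathbf a)$ in dimension at most $kL^c$ with these properties.*

1. *For any three keys, the datapoint-wise combination $L^{-c}(D(\mathbf a_1)+D(\mathbf a_2)-D(\mathbf a_3))$ is admissible.*
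2. *A fixed model exposes a uniformly random unit vector at a given gate with probability at most $\alpha^{10}$.*
3. *Suppose all passwords are unit vectors and $\|\nabla F_{D(\mathbf a)}(w)\|\le\beta L^{-c}$. Then for at least $k/25$ threads $j$ and every $\sigma\le T/20$, $w$ exposes some $a_{j\sigma'}$ with $\sigma'\ge\sigma$.*
4. *Fix $j,\sigma$, and suppose $w$ exposes no $a_{j\sigma'}$ with $\sigma'\ge\sigma$. Setting these passwords to zero leaves $f_i$ unchanged near $w$, unless $i\in I_{j\sigma}$ and $w$ reads gate $\sigma$ of thread $j$.*

The proof is in Appendix A. We now deduce the theorem.

*Proof of Theorem 3.1.* Put $\beta_0=\alpha L^{2c}$. Let $k$ be the largest power of $4$ not exceeding $\min\{dL^{-c},\beta_0^{-2}\}$, and let $M=\lfloor1/(\beta_0\sqrt k)\rfloor$. Then $\beta_0\le\beta\le2\beta_0$ and $kM=\sqrt k/\beta\le n$. Scale all losses by $L^{-c}$ and let them ignore unused coordinates. Property 3 then applies to every $\alpha$-stationary point.

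Draw a key $\mathbf a$ with independent uniform unit passwords and uniform groups. Draw a fork $(j,\sigma)$ uniformly from $[k]\times[\lfloor T/20\rfloor]$. Obtain $\mathbf a'$ by resampling the passwords and groups of gates $\sigma,\dots,T$ of thread $j$. Obtain $\mathbf a^0$ by setting those passwords to zero. The true dataset is
$$D^*=D(\mathbf a)+D(\mathbf a')-D(\mathbf a^0),$$
which is admissible by property 1.

Let $D_0^*,D_1^*$ be the adjacent versions of $D^*$ in which the first datapoint has sensitive bit $0$ or $1$. On $D_0^*$ the cheating Prover acts as the honest Prover would on $D(\mathbf a)$. On $D_1^*$ it acts as the honest Prover would on $D(\mathbf a')$. On other datasets it is honest.

Let $q$ be the cost. An honest execution on $D(\mathbf a)$ is independent of the fork and of the resampled entries. Call it *unlucky* if either of the following happens:

- a checked point or the output exposes a resampled password;
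- some check $(i,w)$ has $i\in I'_{j\sigma}$ while $w$ reads gate $\sigma$ of thread $j$.

A fixed check meets the second condition for at most one triple $(j,\sigma,I'_{j\sigma})$. With property 2, the execution is unlucky with probability at most
$$\xi=\frac q{kM\lfloor T/20\rfloor}+(q+1)T\alpha^{10}=O\Big(\frac{q+1}{kMT}\Big).$$
If it is not unlucky, property 4 shows that $D(\mathbf a')$ and $D(\mathbf a^0)$ agree on every check. Hence $D^*$ and $D(\mathbf a)$ agree on every check, and the cheating execution on $D_0^*$ equals the honest one. The same holds with $\mathbf a$ and $\mathbf a'$ exchanged. In particular, both abort probabilities average at most $\xi$.

Let $E$ be the event that the output exposes some $a_{j\sigma'}$ with $\sigma'\ge\sigma$. On $D_0^*$ its average probability is at least $1/50-\xi$, by accuracy and property 3. On $D_1^*$ it is at most $\xi$. Averaging Definition 2.1 over the keys and the fork gives
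$$1/50-\xi\le e^\epsilon\xi+1/100+2C\xi .$$
So $\xi=\Omega(1)$, and $q=\Omega(kMT)=\Omega(\sqrt k/\beta^2)$. ∎

The cheating Prover only runs the honest Prover once, on a different dataset.

### 3.1 How the Hard Losses Work

A thread waiting at a gate is pushed toward the password by one group, which holds about a $\beta/\sqrt k$ fraction of the data. When most threads wait, these $k$ orthogonal pushes give a gradient of norm about $\beta$. Training therefore cannot ignore the small groups.

The difficulty is that every individual loss must be smooth. All threads have to advance by one gate while the model travels a short distance, so each must be stored at scale $1/\sqrt k$. But a datapoint has to recognize its thread's current gate. Doing so at that scale would make its gradient only $\sqrt k$-Lipschitz.

We resolve this with a *gearbox*: a family of embeddings that moves between these two scales in polylogarithmic path length. The model holds two copies of the threads, which we call *legs*. The datapoints read one leg in fine gear while the other advances in coarse gear, and then the legs exchange roles. Most of Appendix A shows that this walk has no approximate stationary point before its end.

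## 4 DP Non-Convex Optimization with Optimal Verification Cost

Our protocol checks each step in proportion to the ratio between its clipping norm and its noise.

---
**Algorithm 1** Tree-based private descent

Set $w_0=0$, $\eta=\alpha/4$, $N=\lceil11/\alpha^2\rceil$, $J=\lceil\log_2(1/\eta)\rceil$ and
$$\sigma=\frac{\alpha}{4\sqrt{J+1}\,\big(\sqrt d+\sqrt{2\ln(10N)}\big)}.$$
For $t=0,\dots,N-1$:

1. If $2^J$ divides $t$, set $C_t=1$, $v_i=\nabla f_i(w_t)$ and $\bar g=0$.
2. Otherwise let $2^b$ be the largest power of two dividing $t$. Set $C_t=2^b\eta$, $v_i=\nabla f_i(w_t)-\nabla f_i(w_{t-2^b})$ and $\bar g=g_{t-2^b}$.
3. Clip each $v_i$ to norm $C_t$, and set $g_t=\bar g+\frac1n\sum_iv_i+\mathcal N(0,\sigma^2I)$.
4. Set $w_{t+1}=w_t-\eta g_t/\|g_t\|$.

Return the $w_t$ with the smallest $\|g_t\|$.

---
**Algorithm 2** Interactive certification of step $t$

1. The Prover commits to a balanced binary tree of partial sums whose leaves are the clipped $v_i$.
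2. The Verifier samples $m_t=\lceil C_t/\sigma\rceil$ leaves independently and opens their paths to the root, with siblings. It aborts unless:
   - every internal path node is the sum of its children;
   - every opened node with $\ell$ leaves below it has norm at most $C_t\ell$;
   - every sampled leaf is correct, as determined by gradient checks.
3. The Verifier uses the root as $\sum_iv_i$, adds the noise, and sends the updated model to the Prover.

---

**Lemma 4.1.** *Suppose an algorithm accesses the data only through adaptively chosen batch means of clipped vectors, plus Gaussian noise. Certify each mean with Algorithm 2. If a Prover causes an abort with probability $\gamma$, then the output is within total variation distance $2\gamma$ of the honest output.*

The lemma assumes nothing about the losses. For DP-SGD with batch size $B$ and noise multiplier $z$, it uses $\lceil B/z\rceil$ checks per step.

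**Theorem 4.2.** *Let $\epsilon\le1$ and $\alpha,\delta\le1/2$. There is a threshold $n^*=\tilde O(\sqrt{d\log(1/\delta)}/(\epsilon\alpha^{3/2}))$ such that, for $n\ge n^*$, Algorithms 1 and 2 form an $\alpha$-accurate certified $(\epsilon,\delta)$-DP protocol with constant $8$. The Verifier uses $q=\tilde O(\sqrt d/\alpha^2)$ gradient checks, $O(d/\alpha^2)$ Gaussian variables, and $O(qd\log n)$ other arithmetic operations.*

Both proofs are in Appendix B.

## 5 Discussion

**When Is Verification Cheaper than Training?** For $d\ll\alpha^{-2}$, our Verifier uses polynomially fewer gradients than SPIDER. The Prover does the averaging that removes sampling error, and the Verifier only has to bound how far the Prover can steer. For $d\ge\alpha^{-2}$, the Verifier must check, up to logarithms, enough gradients to train a non-private model itself.

**Current Limitations.** For $d\gg\alpha^{-2}$ our bounds do not match: the cost lies between $\tilde\Omega(\alpha^{-3})$ and $\tilde O(\sqrt d/\alpha^2)$. The lower bound is a worst-case statement about artificial losses. It treats gradient computation as a black box, so it does not constrain proof systems that exploit the circuit of a particular network. Our protocol is analyzed in the ideal model with exact arithmetic, and its honest Prover computes $O(n/\alpha^2)$ gradients outside the proof.

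## 6 Conclusion

We determined the cost of certifying DP for smooth non-convex optimization, up to logarithms, for $\mathrm{polylog}(1/\alpha)\le d\le\alpha^{-2}$. Convexity allows a verifier to skip the training trajectory. Without it, no choice of algorithm or interaction does better in this range than sampling along the whole trajectory.

## References

- Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.
- Abadi et al. Deep learning with differential privacy. *CCS*, 2016.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Arora, Bassily, González, Guzmán, Menart, Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- Bell, Goldwasser, Kim, Watson. Certifying private probabilistic mechanisms. *CRYPTO*, 2024.
- Bell, Thudi, Franzese-McLaughlin, Papernot, Goldwasser. Efficient public verification of private ML via regularization. *ICML*, 2026. arXiv:2512.04008.
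- Bubeck, Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- Bun, Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- Ergün, Kumar, Rubinfeld. Fast approximate probabilistically checkable proofs. *Inf. Comput.*, 2004.
- Fang, Li, Lin, Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- Ge et al. Towards TEE-certified DP: verifiable differentially private training on legacy GPUs. arXiv:2609.20532, 2026.
- Goldwasser, Grossman, Holden. Pseudo-deterministic proofs. *ITCS*, 2018.
- Gromov. Curvature, Kolmogorov diameter, Hilbert rational designs and overtwisted immersions. arXiv:2210.13256, 2022.
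- Rahimi, Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- Shamsabadi et al. Confidential-DPproof: confidential proof of differentially private training. *ICLR*, 2024.
- Tran, Cutkosky. Momentum aggregation for private non-convex ERM. *NeurIPS*, 2022.
- Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

## Appendix A: Proof of Proposition 3.2

We use the parameters of Section 3; other notation is local to this appendix. The symbols $O$ and $\Omega$ hide absolute constants, and $X\lesssim Y$ means $X\le L^{O(1)}Y$. Since $\alpha$ is small, $L$ exceeds any required constant.

Fix a smooth non-increasing function $\omega$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

### A.1 The Gearbox

Put $d_0=k(2m+1)$ and $2^J=\sqrt k$.

**Lemma A.1 (Folding).** *There is a smooth map $\Gamma:\mathbb R^{d_0}\to\mathbb R^{d_1}$, with $d_1=O(d_0\log d_0)$, such that $\|D^a\Gamma\|\le9$ for $a=0,1,2,3$ and $\|D\Gamma(x)v\|\ge\|v\|/3$ for all $x,v$.*

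*Proof.* With independent $g_\xi,g'_\xi\sim\mathcal N(0,I_{d_1})$, let
$$\Gamma(x)=(2^{d_0}d_1)^{-1/2}\sum_{\xi\in\{\pm1\}^{d_0}}\big(g_\xi\cos\langle\xi,x\rangle+g'_\xi\sin\langle\xi,x\rangle\big).$$
For unit vectors $v_i$, the vector $D^a\Gamma(x)[v_1,\dots,v_a]$ is distributed as $\mathcal N(0,\nu^2I/d_1)$ with $\nu^2=\mathbb E_\xi\prod_i\langle\xi,v_i\rangle^2$. We have $\nu^2\le15$ for $a\le3$, and $\nu=1$ for $a=1$. Its norm lies in $[\nu/2,2\nu]$ except with probability $e^{-\Omega(d_1)}$.

Take nets of mesh $1/(128\sqrt{d_0})$ for the period cube and the unit sphere. They give $e^{O(d_0\log d_0)}$ tuples, so some outcome satisfies these bounds on all of them.

Let $M_a=\sup_x\|D^a\Gamma(x)\|$. The identity $\partial_j\Gamma(x)=\Gamma(x+\frac\pi2e_j)$ gives $M_{a+1}\le\sqrt{d_0}M_a$. Rounding to the nets then gives $M_a\le8+M_a/32$, so $M_a\le9$. It also gives $\|D\Gamma(x)v\|\ge1/2-18/128\ge1/3$ for unit $v$. ∎

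For a *gear* $b\in[0,J]$, put $R=2^b$ and
$$E_b(x)=\Big(x/2^J,\ \big(\omega(b-\ell+1)\,\Gamma(x/2^\ell)\big)_{\ell=0}^{J-1}\Big).$$

**Lemma A.2 (Decoding).** *There is $\rho\ge L^{-O(1)}$ such that every $w$ at distance less than $\rho$ from the image of $E_b$ has a unique nearest point $E_b(X)$. Put $N=\|w-E_b(X)\|^2$. As functions of $(b,w)$:*

1. *The first two derivatives of $X$ are $\lesssim R$, and those of $N$ are $\lesssim1$.*
2. *Given $|\dot b|\lesssim1$, $\|\dot x\|\le R$ and $|\dot N|\le\sqrt N$, there is $\dot w$ with $\|\dot w\|\lesssim1$ such that $(X,N)$ has derivative $(\dot x,\dot N)$ along $(\dot b,\dot w)$.*

*Proof.* By Lemma A.1, $\|\Gamma(x)-\Gamma(x')\|\ge\|x-x'\|/4$ whenever $\|x-x'\|\le1/60$. Suppose $\|E_b(x)-E_b(x')\|=t\le1/500$. Descending induction on $\ell=J,\dots,\lceil b\rceil$ gives $\|x-x'\|\le4t2^\ell$. Hence $\|x-x'\|\le8tR$.

Use the coordinate $\xi=x/R$, freezing $R$ at the point under study. The first three derivatives of $E$ in $(b,\xi)$ are $\lesssim1$. The Jacobian $\mathsf J=\partial_\xi E$ has singular values at least $1/6$.

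A nearest point exists because of the linear block, and any two are within $16\rho$ in $\xi$. On a ball of that radius around one of them, the Hessian of $\frac12\|w-E\|^2$ is
$$\mathsf H=\mathsf J^\top\mathsf J-\langle w-E,\partial_\xi^2E\rangle\succeq(1/36-L^{O(1)}\rho)I\succeq I/50$$
for suitable $\rho$. This gives uniqueness. The implicit function theorem, applied to $\mathsf J^\top(w-E)=0$, gives part 1.

Differentiating that equation gives $\mathsf H\dot\xi=\mathsf J^\top\dot w$ plus a term of norm $\lesssim|\dot b|$. So some $\dot w$ of norm $\lesssim1$ produces $\dot\xi=\dot x/R$. Also $\dot N=2\langle w-E,\dot w-\dot b\,\partial_bE\rangle$. Adding a vector of norm $\lesssim1$ parallel to $w-E$ sets $\dot N$ without changing $\dot\xi$. ∎

### A.2 One Thread

A thread's state is $x=(\tau,y)\in\mathbb R\times\mathbb R^{2m}$, where $\tau$ is its *counter*. Place password $a_\sigma$ in the first or second half of $\mathbb R^{2m}$ according to the parity of $\sigma$. Consecutive passwords are then orthogonal.

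Let $H=400$ and $\Lambda=10^5$. Fix a smooth non-increasing $h$ with $|h'|\le1/100$, equal to $1$ on $(-\infty,1.25\Lambda]$ and to $-H$ on $[1.75\Lambda,\infty)$. Let $\varphi(v)$ equal $0$ for $v\le-\frac12$, $\frac12(v+\frac12)^2$ for $|v|\le\frac12$, and $v$ for $v\ge\frac12$.

Gate $\sigma$ is the function
$$g_\sigma(x)=t-\varphi(t-\zeta),\qquad t=\tau-\Lambda\sigma,\qquad\zeta=10\big(h(t)-\langle a_\sigma,y\rangle\big).$$
This is a soft minimum of the *depth* $t$ and $\zeta$. It is monotone in both, lies in $[\min\{t,\zeta\}-\frac18,\min\{t,\zeta\}]$, and equals the minimum when $|t-\zeta|\ge\frac12$. Its derivative along $v=(v_\tau,v_y)$ is
$$(1-\varphi')v_\tau+10\varphi'\big(h'v_\tau-\langle a_\sigma,v_y\rangle\big).\tag{1}$$

A gate is *violated* if $g_\sigma>0$, which implies $t>0$ and $\langle a_\sigma,y\rangle<1$. If $\|y\|\le H$, it also implies $t<1.75\Lambda$, so only two consecutive gates can be violated together. A violated gate is *flat* if $\zeta\ge t+\frac14$. Otherwise $\varphi'>\frac14$.

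Fix a smooth, non-decreasing, $1$-Lipschitz $\varrho$ with $\varrho(0)=0$ and $\varrho=4$ on $[8,\infty)$. For a *frontier* $r\ge0$, define
$$K_r=[0,r]\times\{\|y\|\le\varrho(r)\},\qquad P_r(x)=\mathrm{dist}^2(x,K_r)+\sum_{\sigma=1}^T(g_\sigma(x))_+^2 .$$
For two states $x,x'$ with frontiers $r,r'$, define
$$\Delta^2=(\tau'-\tau)^2+10^{-4}\|y'-y\|^2,\qquad W(x,x')=\omega(\Delta-1)P_{r'}(x')+B(\Delta-1)_+^2,$$
where $B>1$ is a large absolute constant.

Suppose $|r-r'|\le1/20$ and $P_r(x)\le10^{-8}$. Then $\Delta\le3$ implies $\|y'\|\le H$ and $P_{r'}(x')=O(1)$. Consequently, as a function of $(x,x',r')$, $W$ has a locally $O(1)$-Lipschitz gradient and $\|\nabla W\|=O(\sqrt W)$.

**Lemma A.3.** *Suppose the passwords are unit vectors, $|r-r'|\le1/20$ and $P_r(x)\le10^{-8}$.*

*(a) $\|\nabla_{x'}W\|=\Omega(\sqrt W)$.*

*(b) Suppose also that $P_{r'}(x')\le10^{-8}$, $\Delta<2$, $\tau'\le\tau+\frac12$ and $\tau'<r'$. Then $x'$ can move in a direction $v$ of norm $O(1)$ along which $P_{r'}$ and $(\Delta-1)_+^2$ have non-positive derivatives, and one of the following holds:*

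- *$v_\tau=1$;*
- *$v_\tau=0$, and $\langle a_\sigma,v_y\rangle\ge1/40$ for a gate with $|\tau'-\Lambda\sigma|\le60$.*

*Proof.* (a) If $\Delta\ge2$, the gradient of the last term of $W$ dominates for large $B$, and the claim follows.

Let $\Delta<2$. We find a direction of norm $O(1)$ along which $\mathrm{dist}^2(\cdot,K_{r'})$ does not increase, every violated gate decreases at rate $\Omega(1)$, and $\Delta^2$ decreases at rate $\Omega(1)$ if $\Delta>1$. This bounds the gate violations and $(\Delta-1)_+$ by $O(\|\nabla_{x'}W\|)$. The triangle inequality then gives the same bound for $\|\nabla\mathrm{dist}^2\|=2\,\mathrm{dist}$, proving (a).

If no gate is violated at $x'$, move toward the projection of $x$ onto $K_{r'}$. That point has $\Delta^2\le0.01$, so convexity suffices.

Otherwise $\tau'>\Lambda$, so $\varrho(r)=\varrho(r')=4$. Let $\bar y$ be twice the sum of the violated gates' passwords. Then $\|\bar y\|<2.9$, and $\langle a_\sigma,\bar y-y'\rangle\ge1$ for each violated gate. Put $e=\tau'-\tau$. Along $(v_\tau,\bar y-y')$, the derivative of $\Delta^2$ is at most
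$$2ev_\tau-10^{-4}\|y'-y\|^2+0.005.\tag{2}$$

*Case 1: no violated gate is flat.* Move toward $(\tau^*,\bar y)\in K_{r'}$, where $\tau^*$ is the point of $[0,r']$ nearest to $\tau$. That point has $\Delta^2\le0.01$. Since $|v_\tau|\le2.06$ and $\varphi'>\frac14$, (1) is below $-0.9$.

*Case 2: a gate is flat and $e\ge-\frac34$.* Take $v=(-0.1,\bar y-y')$. Then (1) is at most $-0.1$. If $\Delta>1$, then (2) is at most $-e/5-(1-e^2)_++0.005\le-0.1$.

*Case 3: gate $\sigma$ is flat and $e<-\frac34$.* Flatness gives $\langle a_\sigma,y'\rangle\le39/40$ and depth at most $10(1+H)$. So only gates $\sigma-1$ and $\sigma$ can be violated, and for these $h=1$ at both states.

In each violated gate, $x$ has depth above $\frac34$ and gate value at most $10^{-4}$. Its password $a$ therefore satisfies $\langle a,y\rangle\ge1-10^{-5}$. Put $\tilde y=y+(\bar y-y)/1000$. Then
$$\|\tilde y\|\le4,\qquad\langle a,\tilde y\rangle\ge1.0009,\qquad\|\tilde y-y\|\le0.007<0.02\le\|y'-y\|.$$
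Thus $(0,\tilde y-y')$ decreases $\Delta^2$ at rate $\Omega(1)$ and increases no violated gate. Adding a small negative constant $v_\tau$ makes (1) at most $-\Omega(1)$ as well.

(b) Now $10^{-4}\|y'-y\|^2\le0.007$, so $\Delta>1$ forces $e<-0.99$. Take $v=(1,0)$ if no gate is violated. In Cases 1, 2 and 3 take, respectively,
$$(1,\bar y-y'),\qquad(0,\bar y-y'),\qquad(0,\tilde y-y').$$
The claims follow from (1), (2) and the estimates above. A flat gate now has depth at most $10(1+\|y'\|)\le60$. ∎

### A.3 The Losses

Write a model as $(s,w)$, with a *clock* $s\in\mathbb R$ and $w=(w^1,w^2)$. Leg $l\in\{1,2\}$ has a gear $b_l(s)$, a scale $R_l=2^{b_l}$, a frontier $r_l(s)$ and a *tilt* $\theta_l(s)$.

The model is *decodable* if Lemma A.2 applies to both $(b_l,w^l)$. In that case it yields $N_l$ and thread states $x^l=(x_1^l,\dots,x_k^l)$. The total dimension is $\lesssim k$.

**Schedule.** Until a time $s_0$, all gears, frontiers and tilts are zero. Then come $40\Lambda T$ rounds, in which the legs alternate as *mover* and *anchor*. A round has four stages of unit length:

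1. The mover's gear rises from $0$ to $J$.
2. Its frontier grows by $1/20$, and its tilt returns to $0$.
3. Its gear returns to $0$.
4. A weight $\lambda$, zero earlier in the round, rises to $1$. Both tilts rise with $\theta_l'=\lambda'$.

All changes are smooth, monotone and constant near the ends of a stage, with first two derivatives $\lesssim1$. The rounds end at a time $s_1$, when $r_1=r_2=\Lambda T$. Outside $[s_0,s_1]$ we keep the roles of the nearest round.

Throughout, $|r_1-r_2|\le1/20$ and $\theta_l\in[0,2]$. The datapoints read the counters
$$\bar\tau_j=(1-\lambda)\tau_j^{\rm anc}+\lambda\tau_j^{\rm mov},$$
which involve only legs of scale $1$.

**Constraints.** At decodable models, let
$$Q=N_1+N_2+\sum_jP_{r_{\rm anc}}(x_j^{\rm anc})+R_{\rm mov}^{-2}\sum_jW(x_j^{\rm anc},x_j^{\rm mov}),$$
where each thread uses its own passwords. When both scales are $1$ and $Q\le1$, this formula is symmetric in the legs. Exchanging roles therefore causes no discontinuity there.

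With $\eta=L^{-c_1}$ for a large constant $c_1$, put
$$u_0=\frac Q{\eta^2}-1,\qquad u_l=\frac{r_l}{10}-1-\frac1k\sum_j\tau_j^l\quad(l=1,2),\qquad V=\sum_{i=0}^2e^{Lu_i}.$$
Thus $V$ is small when the constraints hold and both legs keep up with the schedule.

Let $U$ be the open set of decodable models with all $u_i<1/40$. Write $W_j=P_{r_{\rm anc}}(x_j^{\rm anc})+W(x_j^{\rm anc},x_j^{\rm mov})$. On $U$ we have $Q\le2\eta^2$ and $\Delta_j\le1+\sqrt{W_j}$. It follows that
$$\frac1k\sum_jW_j\le2\eta^2,\quad\|y_j^l\|=O(R_l),\quad\frac1k\sum_j\|y_j^l\|^2=O(1),\quad(-\tau_j^l)_+=O(\sqrt{W_j}).\tag{3}$$

Put $w^\circ=(E_0(0),E_0(0))$. On $U$, $\|x^l\|=O(T\sqrt k)$, so $\|w-w^\circ\|\lesssim T$. Choose $s_0\ge1$ larger than this bound, with $s_0\lesssim T$.

**The start.** On $U\cap\{s\le s_0\}$ we have $Q=\sum_l(N_l+\|x^l\|^2)$ and $\|w-w^\circ\|\lesssim\sqrt Q$. Taylor expansion, using that $w^l-E_0(x^l)$ is normal to the embedding, gives
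$$\langle\nabla_wQ,w-w^\circ\rangle\ge2Q-L^{O(1)}\|w-w^\circ\|^3\ge0.\tag{4}$$
Conversely, if $s\le s_0$ and $\|w-w^\circ\|\le\eta^{3/2}$, then $Q\lesssim\eta^3$. Such a model lies in $U$ and has $V<1/9$. We call these models the *core*.

The hidden exponents in these statements come from Lemma A.2 alone, so we can fix $c_1$ to make them hold, along with $2\eta^2<\rho^2$. From now on, $\lesssim$ may hide powers of $1/\eta$.

**Definition.** Fix these smooth functions:

- $\psi(V)=\omega(\beta^2V)/(1+V)$.
- $A(s)$, equal to $1$ for $s\le-2$ and constant for $s\ge s_1+1$, with $0\le A'\le3\beta$, $A'=3\beta$ on $[-1,s_1]$ and $A''=O(1)$. Thus $1\le A\lesssim1$.
- $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-100,100]$ and $0$ outside $[-110,110]$, with $|\chi'|\le1$.
- $\mathrm{sat}$, non-decreasing and $1$-Lipschitz, equal to the identity on $[0,1]$ and to $2$ on $[3,\infty)$.

Set
$$\pi_l=\frac{A\psi(V)e^{Lu_l}}{1+V},\qquad\Theta_l=\frac{\beta\sqrt k}{R_l}=\frac1{MR_l},\qquad S_l=\Theta_l\,\mathrm{sat}(\pi_l/\Theta_l),$$
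$$G=\sqrt{\hat s^2+(\|w-w^\circ\|-\hat s)_+^2},\qquad\hat s=\sqrt{s^2+\eta^4}.$$
With a small absolute constant $c_0$, define on $U$
$$f_i=\beta G-A\psi+c_0\sum_{l=1}^2S_l\Big(20\theta_l(1-2\psi)-\frac n{kn_0}\sum_{(j,\sigma):\,i\in I_{j\sigma}}\chi(\bar\tau_j-\Lambda\sigma)\langle a_{j\sigma},y_j^l\rangle\Big).$$
Outside $U$ put $f_i=\beta G$. The additional terms vanish unless $V\le2\beta^{-2}$. That condition forces all $u_i\le1/50$ and defines a closed subset of the model space contained in $U$. So $f_i=\beta G$ near every point outside $U$. We take $(0,w^\circ)$ as the origin.

The empirical risk is $F=\beta G+\Phi$, where on $U$
$$\Phi=-A\psi+c_0\sum_lS_l\big(20\theta_l(1-2\psi)-Y_l\big),\qquad Y_l=\frac1k\sum_{j,\sigma}\chi(\bar\tau_j-\Lambda\sigma)\langle a_{j\sigma},y_j^l\rangle .$$
Here $\beta G$ leads models outside $U$ back to the start, and $-A\psi$ drives the clock forward. The term $Y_l$ pushes threads toward their passwords. The tilts offset the change in $Y_l$ while the reading passes between legs.

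### A.4 Regularity (Property 1)

Call a function on $U$ *tame* if its gradient has norm and local Lipschitz constant $\lesssim1$.

The terms $N_l$ and the anchor's sum in $Q$ are tame by Lemma A.2. For the mover, regard $\sum_jW$ as a function of the two legs and of the vector $(r_{\rm mov},\dots,r_{\rm mov})\in\mathbb R^k$. Its gradient is locally $O(1)$-Lipschitz and has norm $O(R_{\rm mov})$. Its arguments have first two derivatives $\lesssim R_{\rm mov}$, because the frontier moves only when $R_{\rm mov}=\sqrt k$. So $Q$ is tame. Hence so are the $u_i$, $\log V$ and $\psi(V)$.

Write $\pi_l=\omega(\beta^2V)\tilde\pi_l$ with $\tilde\pi_l=Ae^{Lu_l}/(1+V)^2$. The function $\log(\tilde\pi_l/\Theta_l)$ is tame. Wherever $\pi_l\le3\Theta_l$ we have $\tilde\pi_l\lesssim\Theta_l$: either $\tilde\pi_l=\pi_l$, or $\tilde\pi_l\le A\beta^2$. Therefore $\mathrm{sat}(\pi_l/\Theta_l)$ is bounded and tame.

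At most one password term of $f_i$ is nonzero at a time. Since $n/(kn_0)\le2M$, it is a bounded multiple of
$$\mathrm{sat}(\pi_l/\Theta_l)\cdot\chi(\bar\tau_j-\Lambda\sigma)\cdot\frac{\langle a_{j\sigma},y_j^l\rangle}{R_l}.$$
Each factor is bounded and tame, by (3), Lemma A.2, and the fact that $\bar\tau_j$ involves only legs of scale $1$.

Thus $f_i-\beta G$ has magnitude, Lipschitz constant and smoothness $\lesssim1$ on the whole space. The function $G$ is non-negative and $O(1)$-Lipschitz, has smoothness $O(\eta^{-2})$, and equals $\eta^2$ at the origin. It appears exactly once in the combination of property 1, which follows.

### A.5 Stationary Points

**Lemma A.4.** *Suppose the passwords are unit vectors, and let $\mu=L^{-c_2}$ for a large constant $c_2$. If $\|\nabla F(s,w)\|\le\mu\beta$, then $(s,w)\in U$, $V<1/9$ and $s>s_1$.*

*Proof.* No hidden exponent below depends on $c_2$.

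**Step 0: reduction to the decoded variables.** Direct differentiation gives $|\partial_sG|\le1$ and
$$\max\{|s|,\|w-w^\circ\|\}\ge\eta^{3/2}\ \text{ and }\ \|\nabla_wG\|\le0.09\quad\Longrightarrow\quad\mathrm{sign}(s)\,\partial_sG\ge0.8.\tag{5}$$
A model outside $U$ is outside the core, so (5) gives $\|\nabla F\|\ge0.09\beta$ there. Hence our model is in $U$.

If $s\ge s_0$, then $\nabla_wG=0$. If $s<s_0$, then $\Phi=-A\psi$ and $u_1,u_2\le-\frac12$. By (4), the derivative of $\Phi$ in the outward direction from $w^\circ$ is at least $-L^{O(1)}\alpha^{50}$. Since $\nabla_wG$ points outward, $\|\nabla_wG\|\le2\mu$.

View $\Phi$ as a function of $(s,x^1,x^2,N_1,N_2)$. Lemma A.2(2) lets us vary these one at a time, so
$$R_l\|\nabla_{x^l}\Phi\|\lesssim\mu\beta,\qquad\sqrt{N_l}\,|\partial_{N_l}\Phi|\lesssim\mu\beta,\qquad|\beta\partial_sG+\partial_s\Phi|\lesssim\mu\beta.\tag{6}$$

Put $p_i=LA|\psi'(V)|e^{Lu_i}$. Since $\psi/(1+V)\le|\psi'|=O((1+V)^{-2})$, we have
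$$S_l\le\pi_l\le p_l/L,\qquad|\partial\pi_l/\partial u_i|\le3p_i,\qquad p_i\lesssim\min\{e^{Lu_i},1/V\}.$$
Moreover $\pi_l=p_l/L$ when $V\le\beta^{-2}$. By (3), $Y_l=O(1)$, and $S_l\le2$. So for small $c_0$, holding the $Y_l$ fixed,
$$p_i/2\le\partial\Phi/\partial u_i\le2p_i.\tag{7}$$

**Step 1: $p_lR_l/\sqrt k\lesssim\mu\beta$ for both legs.** Let $l$ be the leg maximizing this quantity, and $o$ the other leg. We may assume the maximum is at least $\beta^{3/2}$. Then $V<\beta^{-2}$ and $e^{Lu_l}\ge\alpha^2$. Hence $u_l\ge-1/50$ and $u_o\le1/50$.

We count the threads to which Lemma A.3(b) applies, with $x'=x_j^l$ and $x=x_j^o$.

- By (3), only an $O(\eta^2)$ fraction have $W_j>10^{-8}$.
- The differences $\tau_j^l-\tau_j^o$ are at least $-1-\sqrt{W_j}$ and average $(r_l-r_o)/10-u_l+u_o\le0.045$. So at most a $0.7$ fraction exceed $\frac12$.
- The values $(\tau_j^l)_+$ average at most $r_l/10-1+1/50+O(\eta)<r_l/10$. So at most a $0.1$ fraction reach $r_l$.

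At least $k/6$ threads remain. Move one of them in its direction $v$. This does not increase $Q$.

If $v_\tau=1$, then $u_l$ decreases at rate $1/k$, and $Y_l$ changes at rate $O(1/k)$. The term $Y_o$ changes, also at rate $O(1/k)$, only if leg $l$ is being read. In that case $R_l=1$, so $p_o\le p_l$. By (7), $\Phi$ decreases at rate at least
$$\frac{p_l}{2k}-O\Big(\frac{p_l}{Lk}\Big)\ge\frac{p_l}{4k}.$$

If $v_\tau=0$, the relevant window $\chi$ equals $1$, and $\Phi$ decreases at rate at least $c_0S_l/(40k)$.

In either case $\|\nabla_{x_j^l}\Phi\|=\Omega(S_l/k)$. Summing squares gives $\|\nabla_{x^l}\Phi\|=\Omega(S_l/\sqrt k)$. Since $S_l\ge\min\{p_l/L,\Theta_l\}$, (6) yields
$$\min\Big\{\frac{p_lR_l}{L\sqrt k},\ \beta\Big\}\lesssim\mu\beta .$$
For large $c_2$ the minimum must be the first term, proving Step 1. In particular $\pi_l\lesssim\mu\Theta_l$, so $S_l=\pi_l$ nearby, for both legs.

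**Step 2: $p_0\lesssim\mu\beta$.** If $Q<\eta^2/2$, then $p_0\lesssim e^{-L/2}=\alpha^{50}$, which suffices. Assume $Q\ge\eta^2/2$.

By (3), the gradients of $u_1,u_2,Y_1,Y_2$ in the thread states have norm $O(1/\sqrt k)$. A leg influences the other leg's $Y$ only at scale $1$. Step 1 therefore bounds their contribution to $R_l\nabla_{x^l}\Phi$ by $\lesssim\mu\beta$. From (6) and (7),
$$p_0\sum_l\big(R_l\|\nabla_{x^l}Q\|+\sqrt{N_l}\big)\lesssim\mu\beta .$$

Let $Q_{\rm anc}$ and $Q_{\rm mov}$ be the last two terms of $Q$. Lemma A.3(a) gives $R_{\rm mov}\|\nabla_{x^{\rm mov}}Q\|=\Omega(\sqrt{Q_{\rm mov}})$. Applied with $x'=x$ and $r'=r$, it also gives
$$\|\nabla_{x^{\rm anc}}Q\|\ge\Omega(\sqrt{Q_{\rm anc}})-O(\sqrt{Q_{\rm mov}}).$$
So the sum multiplying $p_0$ is $\Omega(\sqrt Q)=\Omega(\eta)$, proving Step 2.

**Step 3: the clock.** By Steps 1 and 2, $LAV|\psi'(V)|=\sum_ip_i\lesssim\mu$. This excludes $V\in[1/9,9]$. Hence $\psi>0.9$ or $\psi<0.1$.

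Consider the contributions to $\partial_s\Phi$.

- Since $|\partial_sQ|\lesssim1$, the contribution through $u_0$ is $\lesssim\mu\beta$.
- In stage 2, the mover's frontier and tilt change. Its scale is then $\sqrt k$, so by Step 1 they contribute $\lesssim\mu\beta$.
- The factor $A$ inside $\pi_l$ contributes $O(\beta\pi_l)\lesssim\mu\beta$.
- In stage 4 there is a term $Z=c_0\sum_l\pi_l\big(20\lambda'(1-2\psi)-\partial_sY_l\big)$. Both scales are $1$, so $\|y_j^l\|\le5$ and $|\tau_j^1-\tau_j^2|\le2$. Hence $|\partial_sY_l|\le10\lambda'$, and $Z$ is zero or has the sign of $1-2\psi$.

Put $Z=0$ outside stage 4. Then (6) gives
$$|\beta\partial_sG-A'\psi+Z|\lesssim\mu\beta.\tag{8}$$

Suppose $\psi<0.1$. The model is outside the core, so (5) applies. For $s>0$ the expression in (8) is at least $0.8\beta-0.3\beta$. For $s<0$ it is at most $-0.8\beta$. Both are impossible.

So $\psi>0.9$, that is, $V<1/9$. For $s\in[-1,s_1]$ the expression is at most $\beta-2.7\beta$. For $s<-1$ it is at most $-0.8\beta$, by (5). Hence $s>s_1$. ∎

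### A.6 Exposure and Locality (Properties 2–4)

A decodable model *exposes* $a$ at gate $\sigma$ of thread $j$ if some leg has $\|y_j^l\|\le H$ and $\langle a,y_j^l\rangle\ge\frac12$. Here $a$ is placed in the half of $\mathbb R^{2m}$ used by that gate. The model *reads* the gate if $|\bar\tau_j-\Lambda\sigma|\le110$. Other models expose and read nothing. The decoder does not depend on the key.

*Property 2.* By the spherical cap bound, the probability is at most $2e^{-m/(8H^2)}\le\alpha^{10}$.

The remaining properties use the following claim, valid for every key.

**Claim.** *A model in $U$ with $\tau_j^{\rm anc}>\Lambda\sigma+\frac12$ exposes some $a_{j\sigma'}$ with $\sigma'\ge\sigma$.*

Indeed, $\tau_j^{\rm anc}\le\Lambda T+\frac12$, so the anchor has depth in $(\frac12,\Lambda+\frac12]$ at some gate $\sigma'\ge\sigma$. If that password were not exposed, we would have $\zeta>5$ and $g_{\sigma'}\ge3/8$. This contradicts $Q\le2\eta^2$.

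*Property 3.* Take $c\ge c_2$. By Lemma A.4, the anchor's counters average more than $\Lambda T/10-1$. Each is at most $\Lambda T+1$. So at least $k/25$ of them exceed $\Lambda T/20+1$, and the claim applies to these threads.

*Property 4.* Compare the two keys at a model satisfying the hypotheses. Near a non-decodable model both losses equal $\beta G$. Among decodable models the hypotheses are open conditions, so it suffices to prove equality of values.

If $\|y_j^{\rm anc}\|>5$, the model lies outside $U$ for both keys. The same is true if $\tau_j^{\rm anc}>\Lambda\sigma+\frac12$, by the claim. In these cases both losses equal $\beta G$.

Otherwise, consider any state of thread $j$ whose gate penalties have nonzero weight in $Q$. It has $\|y\|\le H$ and depth at most $3.5$ at gate $\sigma$. For both keys $\zeta>5$, so $g_\sigma$ equals the depth, and no later gate is violated. Hence $Q$, $V$ and membership in $U$ agree.

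Inside $U$, the windows of later gates vanish. The only term of $f_i$ that can differ is therefore the password term of gate $\sigma$. It vanishes unless $i\in I_{j\sigma}$ and the model reads that gate. This proves Proposition 3.2. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.1

Fix a step and the committed tree. If the root violates its norm bound, the Verifier aborts. Otherwise call a leaf *bad* if it is incorrect. Call an internal node *bad* if it is not the sum of its children, or if a child violates its norm bound. Let $\phi$ be the fraction of leaves whose path contains a bad node. The step passes with probability $(1-\phi)^{m_t}$.

The root is the sum of the topmost bad nodes and of correct leaves. Those bad nodes satisfy their norm bounds. So the claimed mean is within $2C_t\phi$ of the true mean. After adding noise, the two means are within total variation distance $C_t\phi/\sigma\le m_t\phi$.

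Couple the execution to an honest one, step by step. While they agree, the probability that the next step passes but the coupling fails is at most
$$(1-\phi)^{m_t}m_t\phi\le1-(1-\phi)^{m_t}.$$
The right side is the probability of aborting at that step. Summing over steps, such a failure has probability at most $\gamma$. The outputs are equal unless there is a failure or an abort, which gives the bound $2\gamma$. ∎

### B.2 Proof of Theorem 4.2

**Cost.** At most $N/2^b$ steps use clipping norm $2^b\eta$, and at most $1+N\eta$ steps use full gradients. Hence
$$\sum_tC_t\le(J+1)N\eta+1=\tilde O(1/\alpha),\qquad\sum_tC_t^2\le3N\eta+1=O(1/\alpha).$$
A leaf needs at most two gradient checks, so $q\le2N+2\sum_tC_t/\sigma=\tilde O(\sqrt d/\alpha^2)$. Each path takes $O(d\log n)$ operations, and each step uses $d$ Gaussians.

**Privacy.** We use three facts about zero-concentrated DP (Bun and Steinke, 2016). Gaussian noise of variance $\sigma^2$ on a query of sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

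Step $t$ has sensitivity $2C_t/n$, so
$$\rho=\sum_t\frac{2C_t^2}{n^2\sigma^2}=\tilde O\Big(\frac d{n^2\alpha^3}\Big).$$
For $n\ge n^*$ this is at most $\epsilon^2/(16\ln(1/\delta))$, so the honest output is $(\epsilon,\delta)$-DP. The honest Prover never causes an abort. Applying Lemma 4.1 on both adjacent datasets gives Definition 2.1 with $C=2(1+e^\epsilon)\le8$.

**Accuracy.** On admissible data, clipping changes nothing. The differences telescope, so $g_t-\nabla F_D(w_t)$ is a sum of at most $J+1$ independent noise vectors. By Gaussian concentration, with probability at least $0.9$ all these errors have norm at most $\alpha/4$.

On this event, suppose every $\|g_t\|>3\alpha/4$. By smoothness, each step lowers $F_D$ by at least $\eta\alpha/2-\eta^2/2=3\alpha^2/32$. The total decrease over $N$ steps would exceed $1$, contradicting admissibility. So the returned iterate has $\|g_t\|\le3\alpha/4$, and hence $\|\nabla F_D(w_t)\|\le\alpha$. ∎
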